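# Depth does not erase mutual unbiasedness

Claude

*Autonomous unpublished manuscript*

*Finite-width quadrature risk of random ReLU networks, and the depth at which structured sampling helps least*

## Abstract

A recent estimator for the mean of a random ReLU network integrates over an antipodal union of mutually unbiased bases (MUBs). At infinite width, its gain over independent Haar bases decays with depth. We ask whether enough depth removes the gain in a network of finite width. It does not: the gain falls, reaches a minimum, and recovers.

We study plain antipodal quadrature of bias-free Gaussian He networks with width $n$ and depth $L$. Whenever $B\ge2$ real MUBs exist in dimension $d\ge16$, we determine their risk and their gain as $n,L\to\infty$ at arbitrary relative rates, uniformly in $d$ and $B$. The gain is smallest at depth asymptotic to an explicit multiple of $n^{1/3}$. For $L\gg\sqrt n$ it approaches a plateau strictly above one. No equal-weight antipodal rule of the same size improves on the MUB risk saving by more than a factor $1+1/B$.

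We also find the limit law of the error in a single network, for a fixed rule and $L=O(n)$. The squared error concentrates for $1\ll L\ll\sqrt n$. For $\sqrt n\ll L\ll n$ it is a multiple of one $\chi^2_1$ variable.

**Main result.** The advantage of mutual unbiasedness has two sources. Output directions contribute order $L^{-3}$, and output lengths contribute order $1/n$. The infinite-width kernel sees only the first, so it mispredicts the advantage from depth $n^{1/3}$ onward.

**Scope and credit.** The infinite-width optimality theorem and its Jensen argument come from [1]. That output lengths spoil the kernel's prediction of antipodal distances for $\sqrt n\ll L\ll n$ is shown in [2]. We add the length correction from all layers, with an error bound uniform in depth, and derive the gain and error laws from it. The first-layer mean correction used in [1] is not covered.

## 1. What the depth table leaves open

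Three findings in [1], all for 128 bases in dimension 256, motivate the question.

1. The infinite-width gain over Haar bases drops from 2.415 at depth 1 to 1.187 at depth 32.
2. At width 256 and depth 32, the measured gain is 1.286. Yet the same model predicts the value of adding a 129th basis almost exactly.
3. A single network's error changes by a factor of 2.9–5.4 across ten rotations of the rule, although it is averaged over 256 outputs.

The usual measure of finite-width effects is $L/n$ [3, 4, 5]. The angle between two inputs has been analyzed on that scale [6, 7], and the infinite-width spectrum has been analyzed at large depth [8, 9]. Quadrature is more sensitive, because it ignores the nearly constant part of the output. We therefore need the two-input kernel to absolute accuracy $o(1/n)$.

The first-layer length fluctuation used in [2] does not explain these findings. Antipodal orthonormal bases integrate its leading term exactly. The effect studied here comes from the later layers.

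### 1.1 Setting and conventions

For $u\in S^{d-1}$, put
$$
h_0(u)=u,\qquad h_{\ell+1}(u)=\sqrt{2/n}\,\big(W_{\ell+1}h_\ell(u)\big)_+\in\mathbb R^n,
$$
where all weights are independent standard Gaussians. Then $\mathbb E|h_L(u)|^2=1$. The kernel
$$
K_{n,L}(u^\top v)=\mathbb E\langle h_L(u),h_L(v)\rangle
$$
does not depend on $d$. Its infinite-width counterpart is $K_L=T^{\circ L}$, where [10]
$$
T(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi}.
$$
The Taylor coefficients of $T$ are nonnegative and sum to one. All its even coefficients are positive.

For a rule $P=\{\pm u_1,\dots,\pm u_N\}$, let $w_P$ be the uniform probability measure on $P$ minus the uniform probability measure on the sphere. The error and risk are
$$
\mathbf e_P=\int h_L\,dw_P,\qquad 
\mathcal D(P)=\mathbb E|\mathbf e_P|^2=\iint K_{n,L}(u^\top v)\,dw_P\,dw_P. \tag{1}
$$
With $N=Bd$, write $\mathcal D^{\rm M}$ for the risk of $B$ MUBs. Write $\mathcal D^{\rm H}$ for the mean risk of $B$ independent Haar bases. The **gain** is $G_{n,L}=\mathcal D^{\rm H}/\mathcal D^{\rm M}$.

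Real MUBs satisfy $B\le d/2+1$, and equality is attained when $d$ is a power of four [11]. Constants in $\lesssim$, $\asymp$ and $C$ are absolute. Numerical approximations appear only in Section 3.3 and are not used in any proof.

## 2. Finite-width kernel mechanism

### 2.1 Optimality at every width

Condition on $W_2,\dots,W_L$. Then $h_L(u)=F(W_1u)$, where $F$ is continuous, positively homogeneous and coordinatewise nonnegative. Mehler's formula gives
$$
K_{n,L}(\rho)=\sum_{k\ge0}a_k\rho^k,\qquad a_k\ge0,\qquad \sum_k a_k=1,
$$
where $a_k$ is the expected squared norm of the degree-$k$ Hermite component of $F$.

Infinitely many even coefficients are positive. Otherwise $F(z)+F(-z)$ would be an even polynomial that is positively homogeneous of degree one. It would vanish, forcing $F=0$.

Let $\mu_m=\prod_{i<m}\frac{2i+1}{d+2i}$, the $2m$-th moment of a coordinate on the sphere. Counting pairs in (1) gives
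$$
N\mathcal D^{\rm M}=\sum_{m\ge1}a_{2m}r_m,\qquad 
N(\mathcal D^{\rm H}-\mathcal D^{\rm M})=\sum_{m\ge1}a_{2m}\delta_m, \tag{2}
$$
where
$$
r_m=1+(N-d)d^{-m}-N\mu_m,\qquad \delta_m=(N-d)(\mu_m-d^{-m}).
$$
Here $r_1=\delta_1=0$, $\delta_m\ge0$ and $0\le r_m\le1$. The lower bound on $r_m$ holds because $\rho^{2m}$ is a positive definite kernel.

> **Theorem 1 (exact comparisons).** Let $n,L\ge1$, $d\ge4$ and $B\ge2$, and suppose that $B$ real MUBs exist in $\mathbb R^d$.
>
> (a) Among unions of $B$ orthonormal bases, the risk minimizers are exactly the MUB families.
>
> (b) Every equal-weight antipodal rule with $Bd$ lines satisfies
> $$\mathcal D^{\rm H}-\mathcal D(P)\le(1+1/B)(\mathcal D^{\rm H}-\mathcal D^{\rm M}).$$
>
> (c) If $B+1$ MUBs exist, the gain from one more basis is
> $$\frac{\mathcal D^{\rm M}_B}{\mathcal D^{\rm M}_{B+1}}=\frac{B+1}{B}\left(1-\frac{G_{n,L}-1}{B-1}\right)^{-1}.$$

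**Proof.** (a) The function $s\mapsto\sum a_{2m}s^m$ is strictly convex on $[0,1]$. The squared inner products between any two orthonormal bases average to $1/d$. Jensen's inequality now applies as in [1].

(b) By the Welch bound [12], the off-diagonal squared inner products of $P$ average at least $s=(B-1)/(N-1)$. Their $m$-th powers therefore average at least $s^m$. So the analogue of $r_m$ for $P$ falls below $r_m$ by at most
$$
(N-d)d^{-m}\big(1-(ds)^{m-1}\big)\le(N-d)d^{-m}\,\frac{m-1}{B},
$$
using $ds\ge1-1/B$. Since $d^m\mu_m\ge2^{m-1}\ge m$ for $d\ge4$, this is at most $\delta_m/B$. Sum against $a_{2m}$.

(c) Adding a basis lowers $r_m$ by $\delta_m/(B-1)$. Apply (2). ∎

### 2.2 One layer

Let $(Z_i,Z_i')_{i\le n}$ be independent pairs of standard Gaussians with correlation $c=1-y$, where $y\in[0,2]$. Put
$$
X=\sqrt{2/n}\,Z_+,\qquad X'=\sqrt{2/n}\,Z'_+,\qquad A=|X|,\qquad A'=|X'|.
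$$
Let $y'\in[0,1]$ be one minus the cosine between $X$ and $X'$, taken to be zero if $AA'=0$. Define
$$
f(y)=1-T(1-y),\qquad \psi(c)=2\int_c^1T,\qquad 
\psi_n(c)=\tfrac12\mathbb E(A-A')^2=1-\mathbb E AA'.
$$
Concavity gives $y/2\le f(y)\le y$.

Let $\mathcal G$ consist of the functions $g(y)=\sum_{k\ge1}p_k\big(1-(1-y)^k\big)$ on $[0,1]$, with summable $p_k\ge0$. This class contains $y$ and $\psi(1-y)$. It is closed under $g\mapsto g\circ f$.

> **Lemma 2.** For all $n\ge1$, $y\in[0,2]$ and $g\in\mathcal G$,
> $$|\psi_n(c)-\psi(c)/n|\lesssim y\,n^{-3/2}, \tag{3}$$
> $$(1-C/n)\,g(f(y))\le\mathbb E[AA'g(y')]\le g(f(y)). \tag{4}$$

**Proof.** Assume $y>0$ and abbreviate $f=f(y)$. Set
$$
S=\tfrac12|X-X'|^2=AA'y'+\tfrac12(A-A')^2.
$$
The quantities $S$, $A^2$ and $A^2-A'^2$ are averages of independent terms. Since $\|Z_1-Z_1'\|_8\lesssim\sqrt y$,
$$
\mathbb ES=f,\qquad \|S-f\|_2\lesssim \frac{y}{\sqrt n},\qquad 
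\|A^2-1\|_2\lesssim \frac1{\sqrt n},\qquad \|A^2-A'^2\|_4\lesssim\sqrt{\frac yn}.
$$
The event $\mathcal A=\{A^2,A'^2\ge1/2\}$ fails with probability at most $2e^{-n/C}$.

Gaussian integration by parts gives $\frac{d}{dc}\mathbb E[(Z_1)_+^2(Z_1')_+^2]=2T(c)$. Hence
$$
\mathbb E[(Z_1)_+^2(Z_1')_+^2]=\tfrac32-\psi(c),\qquad \mathbb E(A^2-A'^2)^2=8\psi(c)/n. \tag{5}
$$
On $\mathcal A$, write $(A-A')^2=(A^2-A'^2)^2/(A+A')^2$, and note that
$$
|(A+A')^{-2}-\tfrac14|\lesssim|A^2-1|+|A'^2-1|.
$$
For the complement, both $(A-A')^2\le2S$ and $(A^2-A'^2)^2$ have $L^2$ norm $O(y)$. Cauchy–Schwarz on each event proves (3). In particular, $\psi_n\lesssim f/n$.

The weight $AA'$ has total mass $1-\psi_n\le1$, and $\mathbb E[AA'y']=f-\psi_n$. The function $g$ is increasing and concave, with $g(0)=0$. Jensen's inequality, with the remaining mass placed at zero, gives the upper bound in (4).

For the lower bound, put $x=(y'-f)/f$. We claim that
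$$
0\le g(f)+g'(f)(y'-f)-g(y')\le g(f)\min(4x^2,|x|). \tag{6}
$$
The bound by $|x|$ follows from concavity and monotonicity. It also gives the quadratic bound when $y'<f/2$. For $y'\ge f/2$, use Taylor's theorem: $|g''|$ is decreasing, and $z^2|g''(z)|\le2g(z)$. The last inequality is, term by term,
$$
\Pr(\mathrm{Bin}(k,z)=2)\le\Pr(\mathrm{Bin}(k,z)\ge1).
$$

Because $fg'(f)\le g(f)$, the tangent line in (6) has weighted expectation at least $(1-C/n)g(f)$. It remains to bound the remainder. We have
$$
AA'x=\frac{S-f}{f}-\frac{(A-A')^2}{2f}+(1-AA').
$$
Each term has squared $L^2$ norm $O(1/n)$ on $\mathcal A$, where also $AA'\ge1/2$. Thus $\mathbb E[AA'x^2;\mathcal A]\lesssim1/n$. On the complement, $AA'|x|\le S/f+AA'$, which has bounded $L^2$ norm. That event contributes an exponentially small amount. ∎

### 2.3 All depths at once

Write $\bar y_\ell=1-K_\ell(\rho)$. Near zero,
$$
f(y)=y-\kappa y^{3/2}+O(y^{5/2}),\qquad \kappa=\frac{2\sqrt2}{3\pi}.
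$$
The increment $f(y)^{-1/2}-y^{-1/2}$ thus equals $\kappa/2+O(\sqrt y)$. It lies between two positive constants on $(0,2]$. For $\rho<1$, this gives
$$
\bar y_\ell\asymp(\bar y_0^{-1/2}+\ell)^{-2},\qquad 
\bar y_\ell^{-1/2}=\frac{\kappa\ell}{2}+O_\rho(\log\ell),\qquad 
\ell^2\bar y_\ell\to\frac{9\pi^2}{2}. \tag{7}
$$
The last limit is well known [13].

Define the **length profile**
$$
\Phi(\rho)=\sum_{\ell\ge0}\psi(K_\ell(\rho)).
$$
Since $\psi(c)\le2(1-c)$, the tail from $L$ onward is $O(1/L)$, uniformly on $[-1,1]$.

> **Theorem 3 (depth-uniform kernel).** For all $n,L\ge1$ and $\rho\in[-1,1]$,
> $$\left|K_{n,L}(\rho)-K_L(\rho)+\frac{\Phi(\rho)}n\right|\le C\left(\frac1{nL}+\frac1{n^{3/2}}\right).$$

**Proof.** Let $R_\ell,R'_\ell$ be the lengths of the two hidden vectors. Let $y_\ell$ be one minus their cosine, and zero if either vanishes. By homogeneity, each layer is the experiment of Section 2.2. Iterating (4) gives, for $\ell\ge1$ and $g\in\mathcal G$,
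$$
(1-C\ell/n)\,g(\bar y_\ell)\le\mathbb E[R_\ell R'_\ell\,g(y_\ell)]\le g(\bar y_\ell). \tag{8}
$$
Telescoping $\mathbb E[R_\ell R'_\ell]$ gives the exact decomposition
$$
1-K_{n,L}(\rho)=\mathbb E[R_LR_L'y_L]+\sum_{\ell<L}\mathbb E[R_\ell R'_\ell\,\psi_n(1-y_\ell)]. \tag{9}
$$
By (7) and (8), the first term is $\bar y_L+O(1/(nL))$. By (3) and (8), the $\ell$-th summand is
$$
\frac{\psi(K_\ell(\rho))}{n}+O\!\left(\frac{n^{-3/2}+n^{-1}\min(1,\ell/n)}{(\ell+1)^2}\right).
$$
These errors sum to $O(n^{-3/2})$. Adding the tail of $\Phi$ finishes the proof. ∎

The sum in (9) equals $\frac12\mathbb E(R_L-R_L')^2$. The same estimates give a bound needed in Section 4:
$$
\mathbb E(R_L-R_L')^2\lesssim\frac1n\sum_{\ell\ge0}\bar y_\ell\lesssim\frac{\sqrt{1-\rho}}{n}. \tag{10}
$$
Later layers shrink a difference in direction, but homogeneity preserves a difference in length.

## 3. The gain falls, then recovers

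### 3.1 Two sets of coefficients

Expand
$$
\Phi(0)-\Phi(\rho)=\sum_{k\ge1}\phi_k\rho^k.
$$
The $\phi_k$ are nonnegative and summable. The term $\ell=1$ of $\Phi$ shows that $\phi_{2m}>0$ for every $m\ge1$.

For the directional part, (7) gives $T'(K_\ell(\rho))=1-3/\ell+O_\rho(\ell^{-2}\log\ell)$. Hence
$$
L^3K_L'(\rho)=L^3\prod_{\ell<L}T'(K_\ell(\rho))
$$
has a finite positive limit for each $\rho\in[0,1)$. These series have nonnegative coefficients. By Vitali's theorem, the limits
$$
\alpha_k=\lim_{L\to\infty}L^3[\rho^k]K_L\qquad(k\ge1)
$$
exist, and $L^3(K_L(\rho)-K_L(0))\to\sum\alpha_k\rho^k$. This is the standard ratio limit for the critical branching process generated by $T$; that interpretation of $K_L$ appears in [9]. Moreover $\alpha_4>0$, because
$$
[\rho^4]K_L\ge[\rho^4]T\cdot\prod_{1\le\ell<L}T'(K_\ell(0)).
$$

> **Lemma 4.** Put $\varepsilon=L^{-3}+n^{-1}$. For all $k\ge1$, $a_k\lesssim\sqrt k\,\varepsilon$. For each fixed $k\ge1$, as $n,L\to\infty$,
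> $$a_k=\alpha_kL^{-3}+\phi_kn^{-1}+o(\varepsilon).$$

**Proof.** Take $\rho=1-1/(2k)$. By (7), $K_j(0)\ge\rho$ for some $j\lesssim\sqrt k$. Therefore
$$
K_L(\rho)-K_L(0)\le K_{L+j}(0)-K_L(0)\lesssim jL^{-3}.
$$
Theorem 3 now bounds $a_k\rho^k\le K_{n,L}(\rho)-K_{n,L}(0)$ by $C\sqrt k\,\varepsilon$, and $\rho^k\ge1/2$.

For the limit, pass to a subsequence on which $L^{-3}/\varepsilon\to t\in[0,1]$. Theorem 3 gives
$$
\frac{K_{n,L}(\rho)-K_{n,L}(0)}{\varepsilon}\to\sum_{k\ge1}\big(t\alpha_k+(1-t)\phi_k\big)\rho^k
$$
on $[0,1)$. The coefficient bound and Vitali's theorem give convergence of every coefficient. ∎

### 3.2 The gain law

Define three constants depending only on $d$ and $B$:
$$
\alpha=\sum_{m\ge2}\alpha_{2m}\delta_m,\qquad 
\beta=\sum_{m\ge2}\phi_{2m}\delta_m,\qquad 
\gamma=\sum_{m\ge2}\phi_{2m}r_m.
$$

> **Theorem 5 (gain at all depth–width ratios).** The following statements hold uniformly over $d\ge16$ and $B\ge2$ for which $B$ real MUBs exist in $\mathbb R^d$. We have $\alpha\asymp\beta\asymp B/d$ and $\gamma\asymp1$. As $n,L\to\infty$ at arbitrary relative rates,
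> $$N\mathcal D^{\rm M}=(1+o(1))\left(\frac{9\pi^2}{4L^2}+\frac\gamma n\right),$$
> $$G_{n,L}-1=(1+o(1))\,\frac{\alpha/L^3+\beta/n}{9\pi^2/(4L^2)+\gamma/n}. \tag{11}$$
> As $n\to\infty$,
> $$\inf_{L\ge1}\,(G_{n,L}-1)=(1+o(1))\frac{2\alpha}{3\pi^2L_*},\qquad L_*=\left(\frac{\alpha n}{2\beta}\right)^{1/3},$$
> and every minimizing depth is $(1+o(1))L_*$.

**Proof.** For $d\ge16$ and $m\ge2$,
$$
d^2\mu_m\le3\prod_{i=2}^{m-1}\frac{2i+1}{2i+16}\lesssim m^{-7}.
$$
Also $N\le d^2$, and
$$
\delta_2=\frac{2(B-1)(d-1)}{d(d+2)}\asymp\frac Bd.
$$
Consequently,
$$
\delta_m\lesssim\delta_2m^{-7},\qquad 0\le1-r_m\lesssim m^{-7}. \tag{12}
$$
Since $\alpha_4>0$ and all $\phi_{2m}>0$, the stated sizes of $\alpha,\beta,\gamma$ follow.

Lemma 4 and (12) allow dominated convergence in (2), uniformly in $d$ and $B$. This yields
$$
N(\mathcal D^{\rm H}-\mathcal D^{\rm M})=\alpha/L^3+\beta/n+o(\delta_2\varepsilon).
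$$

For the risk itself, write
$$
N\mathcal D^{\rm M}=\sum_{m\ge1}a_{2m}-\sum_{m\ge1}a_{2m}(1-r_m).
$$
The first sum is $\frac12(1+K_{n,L}(-1))-K_{n,L}(0)$. By Theorem 3 and (7), it equals
$$
\frac{9\pi^2}{4L^2}+\frac1n\sum_{m\ge1}\phi_{2m}+o(L^{-2}+n^{-1}).
$$
By Lemma 4 and (12), the second sum is
$$
\frac1n\sum_{m\ge1}\phi_{2m}(1-r_m)+O(L^{-3})+o(1/n).
$$
Subtracting proves the risk formula, and hence (11).

The right side of (11) has order $\delta_2$ for $L\ge\sqrt n$. For $L\le\sqrt n$, it has order $\delta_2(1/L+L^2/n)$. Its minimum therefore lies at $L\asymp n^{1/3}$, where it is asymptotic to
$$
\frac4{9\pi^2}\left(\frac\alpha L+\frac{\beta L^2}{n}\right).
$$
Minimizing this expression gives $L_*$ and the stated value.

Bounded depths cannot compete. For fixed $L$, Theorem 3 and Vitali's theorem give $a_4\to[\rho^4]K_L>0$. Since $N\mathcal D^{\rm M}\le1$, the ratio $(G_{n,L}-1)/\delta_2$ stays bounded away from zero. ∎

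**Table 1.** Regimes of Theorem 5.

| Depth | Leading term of $G_{n,L}-1$ | Behaviour |
|---|---|---|
| $1\ll L\ll n^{1/3}$ | $4\alpha/(9\pi^2L)$ | falls, as at infinite width |
| $L\sim L_*$ | $2\alpha/(3\pi^2L_*)$ | minimum |
| $n^{1/3}\ll L\ll\sqrt n$ | $4\beta L^2/(9\pi^2n)$ | recovers |
| $L\gg\sqrt n$ | $\beta/\gamma$ | plateau |

The two limits do not commute. Sending width to infinity first gives gain one at infinite depth, whereas sending depth first gives $1+\beta/\gamma$. By Theorem 1(b), moving the nodes cannot avoid the dip.

> **Corollary 6 (finite width amplifies the gain).** Fix $d$ and $B$ as in Theorem 5. Then $G_{n,L}>G_{\infty,L}$ whenever both $n$ and $L$ are sufficiently large.

**Proof.** Insert Theorem 3 into (1). Relative to infinite width, $N\mathcal D^{\rm M}$ increases by $(\gamma+o(1))/n$, and $N\mathcal D^{\rm H}$ increases by $(\gamma+\beta+o(1))/n$. So $G_{n,L}$ is a weighted mean, with positive weights, of $G_{\infty,L}$ and $1+\beta/\gamma+o(1)$. Finally, $G_{\infty,L}\to1$ by (7) and dominated convergence. ∎

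### 3.3 Comparison with the measurements

For nearly complete families, $d\to\infty$ and $B/d\to1/2$, the constants simplify:
$$
\alpha\to\alpha_4,\qquad \beta\to\phi_4,\qquad \gamma\to\sum_{m\ge3}\phi_{2m}.
$$
A hand evaluation, using eight iterations of $T$ and an asymptotic tail, gives approximately $140$, $0.59$ and $1.77$. These values are not certified. They put the worst depth near $4.9\,n^{1/3}$ and the plateau near $1.33$. The measured gain of 1.286 in [1] lies between this plateau and the infinite-width prediction of 1.187.

Theorem 1(c) explains why the missing-basis prediction could be accurate despite that discrepancy. For $B=128$, a Haar gain of 1.18688 forces a completion gain of 1.00930. A Haar gain of 1.2864 forces 1.0101. Both lie inside the reported interval $[1.0030,1.0154]$, so that measurement cannot distinguish the two kernels.

## 4. Why one draw is unreliable

Fix an antipodal rule $P$ with $N$ distinct lines in dimension $d\ge2$. Put
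$$
\gamma_P=-N\iint\Phi(u^\top v)\,dw_P\,dw_P.
$$
This constant is positive. It is a sum $\sum\phi_{2m}r_m(P)$ with $r_m(P)\ge0$ and $r_m(P)\to1$.

> **Theorem 7 (single-network error).** Fix $P$. Let $n,L\to\infty$ with
> $$\frac Ln\to\tau<\infty,\qquad \frac{\gamma_P/n}{\gamma_P/n+9\pi^2/(4L^2)}\to\lambda\in[0,1].$$
> Then
> $$\frac{|\mathbf e_P|^2}{\mathcal D(P)}\ \Longrightarrow\ \Lambda\,(1-\lambda+\lambda\xi_P^2),\qquad \Lambda=e^{\sqrt{5\tau}\,\zeta-5\tau/2},$$
> where $\xi_P$ and $\zeta$ are independent standard Gaussians. For finitely many fixed rules the convergence is joint, with a common $\Lambda$. The $\xi_P$ are jointly Gaussian, with correlations determined by $-\iint\Phi\,dw_P\,dw_{P'}$.

**Proof.** Write $w=w_P$ and $R_\ell(u)=|h_\ell(u)|$. Exactly,
$$
|\mathbf e_P|^2=\Big(\int R_L\,dw\Big)^2-\iint R_L(u)R_L(v)\,y_L(u,v)\,dw\,dw. \tag{13}
$$
The measure $w\otimes w$ has mass $-1/(2N)$ off the diagonal. Theorem 3 and (7) therefore give
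$$
N\mathcal D(P)=(1+o(1))\left(\frac{9\pi^2}{4L^2}+\frac{\gamma_P}n\right).
$$

*Directions.* By (8), the last term of (13) has $L^1$ norm $O(L^{-2})$. This is negligible if $\lambda=1$.

Otherwise $L=O(\sqrt n)$, so $\tau=0$. Since $\operatorname{Var}R_L^2=(1+5/n)^L-1$, we have $R_LR_L'\to1$ in $L^1$. Fix $u\ne v$ and put $x=y_L/\bar y_L$. Apply (8) to $g(y)=y$ and to $g(y)=1-(1-y)^{\lceil1/\bar y_L\rceil}$. This gives
$$
\mathbb E\big[R_LR_L'\{e^{-x}-e^{-1}+e^{-1}(x-1)\}\big]\to0.
$$
The expression in braces is at least a constant times $\min((x-1)^2,|x-1|)$. Hence $L^2R_LR_L'y_L\to9\pi^2/2$ in $L^1$. By dominated convergence, the directional contribution to (13), multiplied by $L^2$, tends in probability to $9\pi^2/(4N)$.

*Lengths, first $\ell$ layers.* Fix $\ell$. Let $\hat h_k(u)$ be the direction of $h_k(u)$, using a fixed unit vector when $h_k(u)=0$. Then $R_\ell(u)=\prod_{k\le\ell}A_k(u)$, and for each $u$ the factors are independent copies of $A$. Uniformly in $u$,
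$$
R_\ell(u)=1+\tfrac12\sum_{k\le\ell}(A_k(u)^2-1)+O_{L^1}(1/n).
$$
Because $w$ has total mass zero, it follows that $\sqrt n\int R_\ell\,dw=\sum_{k\le\ell}M_k+o_{\Pr}(1)$, where
$$
M_k=\frac1{\sqrt n}\sum_{i=1}^n\int\big(W_k\hat h_{k-1}(u)\big)_{i,+}^2\,dw(u).
$$
Given the earlier layers, the summands are independent, identically distributed and centered, with bounded third moments. By (5), their conditional variance is
$$
-\iint\psi\big(\hat h_{k-1}(u)^\top\hat h_{k-1}(v)\big)\,dw\,dw.
$$
By the law of large numbers, this converges in probability to $-\iint\psi(K_{k-1}(u^\top v))\,dw\,dw$. Taking conditional characteristic functions shows that the $M_k$ converge jointly to independent Gaussians. Their total variance tends to $\gamma_P/N$ as $\ell\to\infty$.

*Lengths, remaining layers.* Fix an input $u_0$. Let $\widetilde R$ be the output length obtained by feeding $\hat h_\ell(u_0)$ through layers $\ell+1,\dots,L$. It is independent of the first $\ell$ layers.

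Its square is a product of $L-\ell$ independent copies of $A^2$, which has mean one and variance $5/n$. Thus $\widetilde R^2\Rightarrow\Lambda$, the log-normal limit of [3].

Apply (10) conditionally on the first $\ell$ layers:
$$
n\,\mathbb E\big(R_L(u)-R_\ell(u)\widetilde R\big)^2\lesssim
\mathbb E\Big[R_\ell(u)^2\sqrt{1-\hat h_\ell(u)^\top\hat h_\ell(u_0)}\Big].
$$
The right side is bounded. As $n\to\infty$, it tends to $\sqrt{1-K_\ell(u^\top u_0)}\lesssim1/\ell$. Integrating against $|w|$ and then letting $\ell\to\infty$ gives
$$
\sqrt n\int R_L\,dw\ \Longrightarrow\ \sqrt{\Lambda\gamma_P/N}\;\xi_P.
$$
Substitute the two limits into (13). The length argument is linear in $w$, so the Cramér–Wold device gives joint convergence. ∎

For $1\ll L\ll\sqrt n$, the squared error concentrates. For $\sqrt n\ll L\ll n$, it has the law of one squared Gaussian, however many outputs are averaged. All outputs share a single length error, produced mostly in the early layers. This supplies a mechanism for the large rotation-to-rotation variation in [1].

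## 5. Limitations and next tests

1. **Plain quadrature.** The experiments in [1] also correct the first-layer mean. Section 3.3 is therefore a comparison, and does not derive the measured value.
2. **Asymptotic constants.** Theorem 3 has an unspecified absolute constant. We do not certify the position or size of the dip at width 256.
3. **Input dimension.** Theorem 5 allows $d$ to grow with $n$, including $d=n$. Corollary 6 and Theorem 7 hold the dimension and rule fixed.
4. **Extreme depth.** For $L\gg n$, expected risk is carried by rare networks with large outputs. Theorem 5 still concerns that expectation, while Theorem 7 makes no claim there.

A direct test would sweep depth at several widths, with the first-layer correction turned off. Theorem 5 predicts a minimum that moves as $n^{1/3}$, followed by a plateau that is asymptotically independent of width.

## 6. Conclusion

The decay of the MUB gain at infinite width describes only the first part of the depth curve. At finite width, output lengths keep an input dependence that later layers preserve. Unbiased bases integrate that dependence better than Haar bases do. This effect takes over the advantage at depth $n^{1/3}$, and takes over the entire error at depth $\sqrt n$.

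> **Practical rule.** Compare sampling rules using $K_L-\Phi/n$ once depth reaches the scale $n^{1/3}$. Beyond the scale $\sqrt n$, average over many draws, since averaging over outputs no longer stabilizes the error.
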